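\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\mathrm d}
\newcommand{\cM}{\mathcal M}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cV}{\mathcal V}
\newcommand{\cR}{\mathcal R}
\newcommand{\fA}{\mathfrak A}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}

\title[Unique decomposition of sums of latent diffusions]{Unique decomposition of sums of latent diffusion processes and structural equation modeling without covariance restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

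\begin{document}

\begin{abstract}
We study structural equation models built from independent ergodic diffusions with constant volatilities and unknown drifts. We prove that the law of a sum of such diffusions determines every irreducible summand that is either reversible and non-Gaussian, or nonlinear in all directions. The number of summands is unknown, and one observed channel is enough. For reversible summands this characterizes all observationally equivalent models. As a consequence, nonlinear factor dynamics identify the LISREL model with unrestricted loadings and arbitrarily correlated measurement errors. Under a local form of the nonlinearity condition, we estimate the structural parameters from high-frequency data on $[0,T]$ at the rate $T^{-1/2+\gamma}$, for any $\gamma>0$, without estimating the drifts. The exponent $1/2$ is optimal.
\end{abstract}
\maketitle

\section{Introduction}
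Let $X_t=(X_{1,t}^\top,X_{2,t}^\top)^\top$ be an observable process of dimension $p=p_1+p_2$ that follows the LISREL model
\begin{equation}\label{model}
X_{1,t}=\Lambda_1\xi_t+\delta_t,\qquad X_{2,t}=\Lambda_2\eta_t+\varepsilon_t,\qquad \eta_t=B_0\eta_t+\Gamma\xi_t+\zeta_t .
\end{equation}
The common factors $\xi$ and $\eta$ have dimensions $k_1$ and $k_2$. The matrix $B_0$ has zero diagonal, and $\Psi=I-B_0$ is invertible. The latent processes $\xi,\delta,\varepsilon,\zeta$ are independent diffusions of the form
\[
\dd\xi_t=b_\xi(\xi_t)\,\dd t+\Sigma_{\xi\xi}^{1/2}\,\dd W^\xi_t ,
\]
and likewise for the other three. Their drifts are unknown functions. We observe $X_{ih_n}$ for $0\le i\le n$, and put $T=nh_n$. Solving for $\eta$ gives $X=Y_\xi+Y_\delta+Y_\zeta+Y_\varepsilon$, where
\[
Y_\xi=\begin{pmatrix}\Lambda_1\\ \Lambda_2\Psi^{-1}\Gamma\end{pmatrix}\xi,\qquad
Y_\delta=\begin{pmatrix}\delta\\0\end{pmatrix},\qquad
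Y_\zeta=\begin{pmatrix}0\\ \Lambda_2\Psi^{-1}\zeta\end{pmatrix},\qquad
Y_\varepsilon=\begin{pmatrix}0\\ \varepsilon\end{pmatrix}.
\]
The quadratic covariation of $X$ per unit time is the corresponding sum
\begin{equation}\label{sigma}
\Sigma=C_\xi+C_\delta+C_\zeta+C_\varepsilon .
\end{equation}

Kusano and Uchida \cite{KU} introduced this model and fitted \eqref{sigma} to the realized covariance; see \cite{KU2} for a recent extension. Their estimation theory assumes that $\Sigma$ determines the parameters (condition [G] of \cite{KU}). In practice one secures this by declaring certain loadings and error correlations to be zero, and Remark 4 of \cite{KU} points out that no simple sufficient condition is available. The drifts are treated as a nuisance.

We show that the drifts can replace these restrictions, even though they are unknown. When the factors have nonlinear dynamics, the law of $X$ determines \emph{each of the four terms} of \eqref{sigma}, and indeed the law of each of the four centered processes. The reason is a unique factorization theorem, whose simplest case reads as follows:
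\begin{quote}
\emph{The law of a sum of independent stationary scalar diffusions with constant volatilities, none of them an Ornstein--Uhlenbeck (OU) process, determines the number of summands and the law of each summand, up to order and additive constants.}
\end{quote}
This holds for all smooth dissipative drifts in the sense of Section 2, with no genericity assumption. Some of the summands may even have the same law. The general theorem allows multivariate and non-reversible summands. Its proof also yields finitely many moment equations for the terms of \eqref{sigma} that do not involve the drifts, and these lead to a nearly parametric rate.

Identification through non-Gaussianity goes back to Reiers{\o}l \cite{Rei}; see also Kagan, Linnik and Rao \cite{KLR} and Eriksson and Koivunen \cite{EK}. This static theory cannot separate summands that load on the same direction. Results in the line of Kotlarski \cite{Kot}, such as Hu \cite{Hu}, need several measurements with independent errors. For stochastic processes, Schell and Oberhauser \cite{SO} and Wang et al.\ \cite{Wang} allow nonlinear mixing, but the mixing map must be invertible, which never happens in \eqref{model}.

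The closest results known to us concern dynamic deconvolution. Gourieroux and Jasiak \cite{GJ} identify mixtures of independent \emph{linear} AR(1) processes. Gassiat, Le Corff and Leh\'ericy \cite{GLL} identify a Markov chain observed with \emph{i.i.d.}\ noise of unknown law. Scholz et al.\ \cite{Sch} give a numerical method for one diffusion observed with \emph{OU} noise. In our setting there are arbitrarily many summands, and all of them are serially dependent with nonparametric dynamics.

Our proof uses commutators of the generator with the observed coordinates. This calculus comes from the estimation algebra of nonlinear filtering (Brockett and Clark \cite{BC}, Mitter \cite{Mit}, Wong \cite{Wong}), and the last step of Lemma \ref{span} is a version of a theorem of Ocone \cite{Oc}. Moment conditions built from the generator of an observed process are due to Hansen and Scheinkman \cite{HS}. The new points are that commutators reveal the law of unobserved functions of the latent state, and that these functions suffice to separate the summands.

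Section 2 fixes the notation and assumptions. Section 3 states the results, Section 4 gives examples, and Section 5 contains the proofs.

\section{Notation and assumptions}
We write $\partial_v$ for the derivative along a vector or vector field $v$, $\nabla^2$ for the Hessian and $\Delta$ for the Laplacian. The orthogonal projection onto a subspace $E$ is $\Pi_E$, and $[R,R']=RR'-R'R$. The letters $c$ and $K$ denote positive constants. Every drift $b:\R^d\to\R^d$ in this paper satisfies the following condition.
\begin{enumerate}
\item[\textbf{[A]}] (a) $b$ is smooth, and each of its derivatives of order at least one is bounded.\\
(b) There is a positive definite matrix $Q$ such that $y^\top Qb(y)\le K-c|y|^2$ for all $y$.
\end{enumerate}
Condition [A] is preserved by invertible affine changes of the state, so we can normalize the volatility and consider
\begin{equation}\label{sde}
\dd Z_t=b(Z_t)\,\dd t+\dd W_t .
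\end{equation}
Let $P_t$ be the semigroup and $L=\frac12\Delta+b\cdot\nabla$ the generator. We use the following standard consequences of the Foster--Lyapunov criteria of \cite{MT}, applied to $(1+y^\top Qy)^{k/2}$ and $\exp(cy^\top Qy)$. There is a unique invariant law $\mu$. It has full support, and $\mu(e^{c|y|^2})<\infty$ for some $c$. For each $k\ge2$ there are $c,K$ such that
\begin{equation}\label{erg}
|P_t\phi(y)-\mu(\phi)|\le Ke^{-ct}(1+|y|)^k\qquad\text{whenever } |\phi|\le(1+|\cdot|)^k .
\end{equation}
In particular, the law of $X$ under any initial value determines its stationary law. In statements about identification all processes are stationary.

To a drift we attach a skew-symmetric matrix field and a function:
\[
\omega_{kl}=\partial_kb_l-\partial_lb_k,\qquad V=\tfrac12\bigl(|b|^2+\operatorname{div}b\bigr).
\]
The field $\omega$ is bounded, $V$ has at most quadratic growth, and the derivatives of $V$ have at most linear growth.

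A \emph{source} is a process $Y=AZ$, where $Z$ solves \eqref{sde} and $A\in\R^{p\times d}$ has rank $d\ge1$. Its \emph{volatility} is $C=AA^\top$. We write $Y\simeq\tilde Y$ if the processes $Y-\E Y_0$ and $\tilde Y-\E\tilde Y_0$ have the same law. We call a source
\begin{itemize}
\item \emph{irreducible} if there is no nontrivial orthogonal decomposition $y=(y',y'')$ for which $b(y)=(b'(y'),b''(y''))$;
\item \emph{OU} if $b$ is affine;
\item \emph{reversible} if $\omega\equiv0$, that is, if $b$ is a gradient;
\item \emph{fully nonlinear} if, for every $v\neq0$, either $\partial_v\omega\not\equiv0$ or $\partial_v^3V\not\equiv0$;
\item \emph{rigid} if it is irreducible and is either fully nonlinear, or reversible and not OU.
\end{itemize}
The $\simeq$ class of a source determines $b$ up to a Euclidean motion, so it determines these properties. Every source is a sum of independent irreducible sources, which we call its \emph{components}.

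\begin{remark}
A source with $d=1$ is rigid exactly when it is not OU. For $d\ge2$, a source is fully nonlinear as soon as the gradients of $\omega_{12}$ at some $d$ points are linearly independent. This condition is open, and any drift can be made to satisfy it by an arbitrarily small perturbation with compact support.
\end{remark}

For the model \eqref{model} we use the following conditions.
\begin{enumerate}
\item[\textbf{[B]}] $\Sigma_{\xi\xi},\Sigma_{\delta\delta},\Sigma_{\varepsilon\varepsilon},\Sigma_{\zeta\zeta}$ are positive definite, and $\Lambda_1,\Lambda_2$ have full column rank.
\item[\textbf{[C]}] The components of $\xi$ and $\zeta$ are rigid, and $\Gamma$ annihilates no component of $\xi$.
\item[\textbf{[D]}] $\rank\Gamma=k_2$, and no rigid component of $\varepsilon$ takes its values in $\ran\Lambda_2$.
\end{enumerate}
The measurement errors $\delta$ and $\varepsilon$ may be linear or nonlinear. Condition [D] and the second half of [C] serve only to decide which of the identified components are called factors and which are called errors.

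For estimation we need the nonlinearity to be visible at one point. A source is \emph{regular} if there is a point $y^*$ with the following properties.
\begin{enumerate}
\item[\textbf{[R]}] (a) If $\partial_v\omega\not\equiv0$, some derivative of $\partial_v\omega$ of order at least two is nonzero at $y^*$.\\
(b) If $v\ne0$ and $\partial_v\omega\equiv0$, some derivative of $\partial_v^3V$ of order at least two is nonzero at $y^*$.\\
(c) The values at $y^*$ of $\omega$, $\nabla^2V$ and all their derivatives have no common nontrivial invariant subspace.
\end{enumerate}

\begin{remark}
Regular sources are rigid. By Lemma \ref{drift} below, every non-OU source with $d=1$ is regular, and so is every irreducible, fully nonlinear source with a real-analytic drift.
\end{remark}

\section{Main theorems}
\subsection{Unique decomposition}
Our main result says that a rigid source which occurs in one decomposition of a process occurs in all of them, with the same multiplicity.

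\begin{theorem}\label{main}
Let $Y_1,\dots,Y_r$ be independent irreducible sources in $\R^p$, and let $\tilde Y_1,\dots,\tilde Y_{\tilde r}$ be another such family. Suppose that
\[
Y_1+\dots+Y_r\simeq\tilde Y_1+\dots+\tilde Y_{\tilde r}.
\]
Then there is a bijection $j\mapsto k(j)$ between the rigid members of the two families such that $Y_j\simeq\tilde Y_{k(j)}$.
\end{theorem}

There is no condition on $p$, $r$, $\tilde r$, on the relative position of the loadings, or on the remaining summands. For reversible sources the answer is complete. An irreducible reversible OU source has $d=1$, and we call $\lambda=-b'>0$ its \emph{rate}.

\begin{theorem}\label{rev}
Suppose that all members of the two families are reversible. Then $\sum_jY_j\simeq\sum_k\tilde Y_k$ if and only if both of the following hold.
\begin{enumerate}
\item[(i)] The non-OU members of the two families agree up to order and $\simeq$.
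\item[(ii)] For each $\lambda>0$, the volatilities of the OU members of rate $\lambda$ have the same sum in both families.
\end{enumerate}
\end{theorem}

\subsection{Identification of the LISREL model}
In the next theorem, laws of latent processes are understood up to additive constants.

\begin{theorem}\label{lisrel}
Consider all models \eqref{model} that satisfy [A]--[C], with any $k_1$ and $k_2$.
\begin{enumerate}
\item[(i)] The law of $X$ determines $k_1$ and the laws of $Y_\xi$ and $\delta$. It leaves finitely many possibilities for the laws of $Y_\zeta$ and $\varepsilon$.
\item[(ii)] Among the models that also satisfy [D], it determines $k_2$ and the laws of $Y_\zeta$ and $\varepsilon$. Suppose that the coordinates of the factors are fixed by requiring the top $k_i\times k_i$ block of $\Lambda_i$ to be the identity. Then the law of $X$ determines
\begin{equation}\label{param}
\Lambda_1,\quad\Lambda_2,\quad\Psi^{-1}\Gamma,\quad\Sigma_{\xi\xi},\quad\Sigma_{\delta\delta},\quad\Sigma_{\varepsilon\varepsilon},\quad\Psi^{-1}\Sigma_{\zeta\zeta}\Psi^{-\top}.
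\end{equation}
\item[(iii)] If moreover the coordinates of $\zeta$ are independent and the graph of $B_0$ is acyclic, with unknown order, then it determines $B_0$, $\Gamma$ and $\Sigma_{\zeta\zeta}$.
\end{enumerate}
\end{theorem}

\subsection{Estimation in the ergodic case}
Let $\mathcal K(m,e_1,e_2)$ be the class of sums of independent sources of which exactly $m\ge1$ are regular and the others, in any number, are OU. Here $e_2$ is the total dimension of the regular sources, and $e_1$ is the sum over these sources of the codimension of $\{v:\partial_v\omega\equiv0\}$. For reversible sources $e_1=0$. Let $C_1,\dots,C_m$ be the volatilities of the regular sources. The latent processes may be stationary or may start from fixed points.

\begin{theorem}\label{rate}
Fix $m,e_1,e_2$ and $\gamma\in(0,1/2)$, and let $T=nh_n\to\infty$ and $nh_n^2\to0$. There are estimators $\hat C_1,\dots,\hat C_m$ such that, for every model in $\mathcal K(m,e_1,e_2)$ with pairwise distinct $C_j$,
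\[
\min_{\pi}\max_{j}\|\hat C_{\pi(j)}-C_j\|=O_P(T^{-1/2+\gamma}),
\]
where $\pi$ runs over permutations. The bound is uniform as the loading matrices vary in a neighborhood of their given values.
\end{theorem}

\begin{corollary}\label{cor}
In the setting of Theorem \ref{lisrel}(ii), let $k_1,k_2$ be known and let $X$ belong to a known class $\mathcal K(m,e_1,e_2)$. Then the parameters \eqref{param} can be estimated with error $O_P(T^{-1/2+\gamma})$. In the setting of (iii), so can $B_0$, $\Gamma$ and $\Sigma_{\zeta\zeta}$.
\end{corollary}

\subsection{Lower bound and the non-ergodic case}
The exponent $1/2$ cannot be improved, even with known drifts and a continuous record.

\begin{theorem}\label{lower}
Take a sum of at least two independent sources whose latent processes start from $0$. There is a smooth curve of loading matrices, indexed by $s$ near $0$ and passing through the given ones, along which $\Sigma$ is constant and $C_1'(0)\neq0$. Let $\mathbb P_s$ be the law of $(X_t)_{t\le T}$ with these loadings and the given drifts.
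\begin{enumerate}
\item[(i)] There is $c>0$ such that, for all large $T$ and every estimator $\hat C$,
\[
\sup_{|s|\le T^{-1/2}}\mathbb P_s\bigl(\|\hat C-C_1(s)\|\ge cT^{-1/2}\bigr)\ge\tfrac14 .
\]
\item[(ii)] For fixed $T$ the laws $\mathbb P_s$ are equivalent, so no estimator of $C_1$ is consistent as $h_n\to0$.
\end{enumerate}
\end{theorem}

\begin{remark}
We do not know whether $\gamma=0$ is attainable in Theorem \ref{rate}, and we give no rate for the drifts. The estimator uses moments of high order and is meant to establish the rate; we make no claim about its behavior in finite samples. Condition [A] is stronger than the smoothness and ergodicity assumptions of \cite{KU}.
\end{remark}

\section{Examples}
\subsection{One indicator}
Let $X=a_1Z_1+a_2Z_2$, where $Z_1,Z_2$ are independent scalar diffusions that are not OU. The realized variance estimates only $a_1^2+a_2^2$. Theorem \ref{main} identifies $a_1^2$, $a_2^2$ and the laws of both centered summands, up to order. The mechanism is visible here. If $x$ is multiplication by $a_1y_1+a_2y_2$ and $D=[L,x]$, then
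\[
[D,[D,L]]=-a_1^2V_1''(y_1)-a_2^2V_2''(y_2).
\]
The right side is an unobserved function of the state. The left side expresses its moments as time derivatives of joint moments of $X$.

\subsection{The design of Kusano and Uchida without restrictions}
Take $(p_1,p_2,k_1,k_2)=(4,2,2,1)$, as in Section 4 of \cite{KU}, and free all cross-loadings and error covariances. After normalization there are $24$ parameters, whereas $\Sigma$ has $21$ distinct entries. The covariance structure therefore cannot identify them. Under [A]--[D], Theorem \ref{lisrel} identifies all $24$.

\subsection{Some nonlinearity condition is necessary}
Consider
\[
\dd Y^{(1)}=-Y^{(1)}\dd t+\dd W^{(1)},\qquad \dd Y^{(2)}=(\sin Y^{(1)}-Y^{(2)})\,\dd t+\sigma\,\dd W^{(2)} .
\]
This source is not OU. It is irreducible, because a reducible drift in the plane is a gradient. Adding an independent OU process of rate $1$ to $Y^{(2)}$ gives the same system with a larger $\sigma$. Hence Theorem \ref{main} fails if ``rigid'' is replaced by ``not OU''. We do not classify the sources that, like this one, are neither reversible nor fully nonlinear.

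\section{Proofs}
\subsection{Two deterministic lemmas}

\begin{lemma}\label{drift}
Let $b$ and $\tilde b$ satisfy [A] on $\R^d$.
\begin{enumerate}
\item[(i)] If $\omega=\tilde\omega$ and $\nabla V=\nabla\tilde V$, then $b=\tilde b$.
\item[(ii)] If a subspace $G$ is invariant under $\omega(y)$ and $\nabla^2V(y)$ for all $y$, then $b$ splits along $G\oplus G^\perp$.
\item[(iii)] If $\omega\equiv0$ and $\nabla^2V$ is constant, then $b$ is affine.
\item[(iv)] If an entry of $\partial_v\omega$, or a derivative $\partial_{v_1}\partial_{v_2}\partial_{v_3}V$, is an affine function, then it is zero.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We have $\tilde b-b=\nabla u$, where $u$ and its derivatives have polynomial growth. The constant $\tilde V-V$ equals both $Lu+\frac12|\nabla u|^2$ and $\tilde Lu-\frac12|\nabla u|^2$. Integrating these against $\mu$ and $\tilde\mu$ gives $\mu(|\nabla u|^2)=-\tilde\mu(|\nabla u|^2)$. Hence $\nabla u=0$.

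(ii) The subspace $G^\perp$ is also invariant. So $V=V'(y')+V''(y'')$, and $\omega$ is block diagonal. The identity $\partial_i\omega_{kl}+\partial_k\omega_{li}+\partial_l\omega_{ik}=0$ shows that each block depends only on its own variable. On $\R^d\oplus\R^d$, let $\sigma$ be the orthogonal map that exchanges the two copies of $G^\perp$. The drifts $b\oplus b$ and $\sigma\circ(b\oplus b)\circ\sigma$ have the same $\omega$ and $V$, so they are equal by (i). This equality says that $\Pi_Gb$ does not depend on $y''$ and that $\Pi_{G^\perp}b$ does not depend on $y'$.

(iii) By [A], $V\ge c|y|^2-K$. Hence $V=\frac12|M(y-y_0)|^2+\text{const}$ with $M$ symmetric and positive definite. Apply (i) with $\tilde b=-M(y-y_0)$.

(iv) An affine function equals its average over the points $y+\sum_is_iv_i$, $|s_i|\le\ell$. For $\partial_{v_1}\partial_{v_2}\partial_{v_3}V$ this average is $O(\ell^2/\ell^3)$. For $\partial_v\omega$, the average along $v$ is $O(1/\ell)$. Let $\ell\to\infty$.
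\end{proof}

\begin{lemma}\label{span}
Let $\cF$ be a vector space of smooth functions on an open set $\Omega\subset\R^d$. Suppose that it is closed under partial derivatives and under $(f,g)\mapsto\nabla f\cdot\nabla g$, and that all its gradients take values in a subspace $E$. Assume that
\begin{equation}\label{hyp}
\text{for all } y\in\Omega \text{ and } v\in E\setminus\{0\} \text{ there is } f\in\cF \text{ with } \nabla^2\partial_vf(y)\neq0 .
\end{equation}
If $\cF'\subset\cF$ has finite codimension, then $\{\nabla f(y):f\in\cF'\}=E$ for a dense set of $y\in\Omega$.
\end{lemma}
\begin{proof}
For a subspace $\cG\subset\cF$, put $\cG(y)=\{\nabla g(y):g\in\cG\}$. Fix a nonempty open set $\Omega_0\subset\Omega$. Among nonempty open sets $\Omega'\subset\Omega_0$ and subspaces $\cG\subset\cF'$ of finite codimension, choose a pair that minimizes $\max_{y\in\Omega'}\dim\cG(y)$. Shrink $\Omega'$ to a ball on which this maximum is attained everywhere. By minimality, every $\cG'\subset\cG$ of finite codimension satisfies $\cG'(y)=\cG(y)$ on a dense open subset of $\Omega'$.

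First take $\cG'=\{g\in\cG:\partial_ig\in\cG\text{ for all }i\}$. On a dense open set, $\cG(y)$ is spanned by vector fields whose derivatives lie in $\cG(y)$. Hence the smooth map $y\mapsto\cG(y)$ is constant on $\Omega'$, say equal to $E_0$. It suffices to prove that $E_0=E$.

Let $f\in\cF$ and $v\perp E_0$, and now take $\cG'=\{g\in\cG:\nabla f\cdot\nabla g\in\cG\}$. On $\Omega'$ the derivative $\partial_v$ annihilates $\cG$. So for $g\in\cG'$,
\[
0=\partial_v(\nabla f\cdot\nabla g)=\nabla\partial_vf\cdot\nabla g .
\]
Thus $\nabla\partial_vf\perp E_0$, and $f=f_0(\Pi_{E_0}y)+f_1(\Pi_{E_0^\perp}y)$ on $\Omega'$. If $f\in\cG$, then $f_1$ is constant. The functions $f_1$ and the constants therefore form a finite-dimensional space $\mathcal U$, which is closed under derivatives and under products of gradients.

Such a space consists of exponential polynomials, and its complexification contains $e^{\lambda\cdot y}$ for each exponent $\lambda$ that occurs. The set of exponents is finite and closed under conjugation. It contains $\lambda+\lambda'$ whenever it contains $\lambda,\lambda'$ and $\lambda^\top\lambda'\ne0$. Suppose that $\lambda\neq0$ occurs. Then either $\lambda$ is purely imaginary or $\lambda+\bar\lambda$ is a nonzero real exponent. In both cases some exponent $\lambda_1$ has $\lambda_1^\top\lambda_1\ne0$, so all $2^k\lambda_1$ occur, which is impossible.

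Hence $\mathcal U$ consists of polynomials. If $f_1$ has degree $k\ge3$, then $|\nabla f_1|^2$ has degree $2k-2>k$. So all degrees are at most two, and $\nabla^2\partial_vf=0$ on $\Omega'$ for all $f\in\cF$ and $v\perp E_0$. By \eqref{hyp}, $E_0=E$.
\end{proof}

\subsection{Functions of the latent state whose law is determined}
We work in the setting of Theorem \ref{main}. After translating the latent processes, we may assume that they are centered. Put $Z=(Z_1,\dots,Z_r)$ and $A=(A_1,\dots,A_r)$, and write the state space as an orthogonal sum of \emph{blocks}, $\R^d=\bigoplus_jH_j$. Then $Z$ solves \eqref{sde} with $\omega=\bigoplus_j\omega_j(y_j)$ and $V=\sum_jV_j(y_j)$. The processes $AZ$ and $\tilde A\tilde Z$ have the same law. Their quadratic variations give $AA^\top=\tilde A\tilde A^\top$.

From now on objects come in pairs, with one member for each model. We usually write only the first member. \emph{An identity or property asserted for a pair is asserted in both models.}

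For $u,w\in\R^p$, let $x_u(y)=u\cdot Ay$ and $f^w(y)=f(y+A^\top w)$. Each $A_j^\top$ is onto, which gives the following fact.
\begin{equation}\label{onto}
\text{For any } z,y \text{ and } j, \text{ there is } w \text{ such that } z+A^\top w \text{ and } y \text{ have the same } j\text{-th block.}
\end{equation}
Put $D_k=\partial_k+b_k$, so that $L=\frac12\sum_kD_k^2-V$ and $[D_k,D_l]=\omega_{kl}$. With $a=A^\top w$, define
\[
\Theta_w\phi=e^{\theta}\phi^w,\qquad\theta(y)=\int_0^1a\cdot b(y+sa)\,\dd s .
\]
Then $\Theta_w^{-1}=\Theta_{-w}$. Let
\[
D_k^w=\Theta_wD_k\Theta_{-w}=\partial_k+b_k^w-\partial_k\theta,\qquad
L_w=\Theta_wL\Theta_{-w}=\tfrac12\sum_k(D_k^w)^2-V^w ,
\]
and let $D_U^w=\sum_kU_kD_k^w$ for a vector field $U$. Direct computation gives
\begin{gather}
[L_w,f]=D^w_{\nabla f}+\tfrac12\Delta f,\qquad [[L_w,f],g]=\nabla f\cdot\nabla g,\label{c1}\\
[D_U^w,D_{U'}^w]=D^w_{\partial_UU'-\partial_{U'}U}+U^\top\omega^wU',\label{c2}\\
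2\,\nabla g^\top\nabla^2f\,\nabla h=\nabla g\cdot\nabla(\nabla f\cdot\nabla h)+\nabla h\cdot\nabla(\nabla f\cdot\nabla g)-\nabla f\cdot\nabla(\nabla g\cdot\nabla h).\label{c3}
\end{gather}

Let $\mathcal E$ be the space of smooth functions whose derivatives of each order, including order zero, are bounded by $Ke^{K|y|}$ for some $K$. It is an algebra, and it is preserved by $L$ and $\Theta_w$. It is also preserved by $P_t$, because by [A](a) the derivatives of the flow of \eqref{sde} have deterministic bounds on bounded time intervals.

Call a set of pairs $(f,\tilde f)\in\mathcal E\times\tilde{\mathcal E}$ \emph{matched} if the families $(f(Z_t))_{f,t}$ and $(\tilde f(\tilde Z_t))_{f,t}$ have the same finite-dimensional distributions. The set $\{x_u\}$ is matched. By Zorn's lemma it lies in a maximal matched set $\cM$, which we fix. Let $\fA$ be the algebra of pairs of differential operators generated by the $L_w$ and by multiplication with members of $\cM$.

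\begin{lemma}\label{match}
\begin{enumerate}
\item[(i)] $\cM$ is an algebra that contains the constants and all $e^{x_u}$. It is closed under $(f,g)\mapsto\nabla f\cdot\nabla g$ and under $(f_1,\dots,f_k)\mapsto\chi(f_1,\dots,f_k)$ for $\chi\in C_c^\infty$.
\item[(ii)] If a member of $\fA$ is multiplication by a function $g$ of at most linear growth, then $g\in\cM$.
\item[(iii)] For $\mu$-almost every $z$ there is a \emph{partner} $\tilde z$, that is, a point with $f(z)=\tilde f(\tilde z)$ for all $f\in\cM$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By maximality, it suffices to see that each listed function, evaluated at $Z_t$, is obtained from matched processes by the same rule in both models. This is clear except for $\nabla f\cdot\nabla g$. Its value at $Z_t$ is the right derivative at $t$ of the quadratic covariation of $f(Z)$ and $g(Z)$.

(ii) We claim that
\begin{equation}\label{words}
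\mu(R_1\cdots R_k1)=\tilde\mu(\tilde R_1\cdots\tilde R_k1)
\end{equation}
whenever each $R_i$ is a member of $\cM$ or one of the operators $P_t$, $L$, $\Theta_w$. If no $L$ or $\Theta_w$ occurs, both sides are joint moments of matched processes, and the claim holds.

Let $\phi\in\mathcal E$ and $t\downarrow0$. We shall use the two limits
\begin{equation}\label{limits}
t^{-1}(P_t-I)\phi\to L\phi,\qquad
e^{-|a|^2/(2t)}e^{-x_w/t}P_t\bigl(e^{x_w/t}\phi\bigr)\to\Theta_w\phi\qquad(a=A^\top w).
\end{equation}
Both hold pointwise, with a bound $Ke^{K|y|}$ that is uniform in $t\le1$. The first follows from Dynkin's formula. For the second, the Cameron--Martin theorem shows that the left side at $y$ equals
\[
\E\Bigl[\exp\Bigl(\int_0^1a\cdot b(Z'_{st})\,\dd s\Bigr)\phi(Z'_t)\Bigr],\qquad
Z'_s=y+\frac{s}{t}\,a+W_s+\int_0^sb(Z'_{s'})\,\dd s' .
\]
Gronwall's inequality gives
\[
\sup_{s\le1}|Z'_{st}-y-sa|\le K\Bigl(t(1+|y|)+\sup_{s\le t}|W_s|\Bigr),
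\]
which yields both the limit and the bound.

We now induct on the number of factors $L$ and $\Theta_w$ in \eqref{words}. Replace the leftmost such factor by its approximation in \eqref{limits}. The constant $|a|^2=w^\top AA^\top w$ is the same in both models, so the induction hypothesis applies to the resulting expression. Dominated convergence proves \eqref{words}.

It follows that all joint moments of variables $g(Z_{t_i})$ and $\chi_i(f_1,\dots,f_k)(Z_{t_i})$, with $f_1,\dots,f_k\in\cM$, agree in the two models. These variables have exponential moments, so their joint laws agree. Hence $\cM\cup\{g\}$ is matched, and $g\in\cM$.

(iii) Take a sequence $(f_i)$ that is dense in $\cM$ for locally uniform convergence of pairs. The maps $(f_i)_i$ and $(\tilde f_i)_i$ into $\R^{\mathbb N}$ carry $\mu$ and $\tilde\mu$ to the same law. The image of the second map is $\sigma$-compact, hence Borel, and it has full measure.
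\end{proof}

Fix a pair of partners $(z,\tilde z)$. A \emph{window} is a pair of open sets
\[
\{y:|\mathbf f(y)-\mathbf f(z)|<\rho\},\qquad\{\tilde y:|\tilde{\mathbf f}(\tilde y)-\mathbf f(z)|<\rho\},
\]
where $\mathbf f$ is a finite tuple from $\cM$ and $\rho>0$. Windows need not be bounded. The intersection of two windows contains a third.

Let $\cM_z$ and $\fA_z$ consist of the pairs that agree on some window with a member of $\cM$ and of $\fA$, respectively. Both are algebras. A member of $\cM_z$ has the same value at $z$ and $\tilde z$, and it is uniformly close to that value on a small window. The algebra $\cM_z$ is closed under products of gradients, and under composition with smooth functions defined near the value at $z$. Moreover,
\begin{equation}\label{local}
\text{a function in } \fA_z \text{ with at most linear growth on a window belongs to } \cM_z .
\end{equation}
To see this, multiply on the left by a cutoff $\chi(\mathbf f)$ that is supported in the window and equals one on a smaller window, and apply Lemma \ref{match}(ii).

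A pair of subspaces $E\subset\R^d$, $\tilde E\subset\R^{\tilde d}$ is \emph{framed} if there are $f_1,\dots,f_e\in\cM_z$ whose gradients form a basis of $E$ at every point of a window. We call $(f_i)$ a \emph{frame}. Let $(\mathsf G^{ik})$ be the inverse of its Gram matrix $(\nabla f_i\cdot\nabla f_k)$; its entries belong to $\cM_z$. Gram matrices agree at $z$ and $\tilde z$, and their invertibility persists on a window. Therefore $E$ is framed whenever a family in $\cM_z$ has gradients in $E$ that span $E$ at $z$, and $\dim E=\dim\tilde E$. The dimensions are automatically equal if the gradients also span $\tilde E$ at $\tilde z$.

Let $\cV$ be the $\cM_z$-module of pairs of vector fields generated by the constant fields $\nabla x_u=A^\top u$ and by the gradients of the members of all frames.

\begin{lemma}\label{calc}
Let $U,U'\in\cV$ and $g\in\cM_z$, and let $E$ have a frame $(f_i)$.
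\begin{enumerate}
\item[(i)] $U\cdot U'$ and $\partial_Ug$ belong to $\cM_z$, and $U$ is bounded on a window.
\item[(ii)] A field with values in $E$ belongs to $\cV$ if its inner products with the $\nabla f_i$ belong to $\cM_z$.
\item[(iii)] $\partial_UU'\in\cV$, $D_U^w\in\fA_z$ and $U^\top\omega^wU'\in\cM_z$.
\item[(iv)] If $(\nu_k)$ is an orthonormal basis of $E^\perp$, then $L_w':=\frac12\sum_k(D^w_{\nu_k})^2-V^w$ belongs to $\fA_z$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) holds because $\cV$ is generated by gradients of members of $\cM_z$. Part (ii) follows from $\Pi_E=\sum_{i,k}\mathsf G^{ik}\nabla f_i\nabla f_k^\top$.

For (iii), the field $\partial_U\nabla f_i=\nabla^2f_i\,U$ takes values in $E$, so it lies in $\cV$ by \eqref{c3} and (ii). The product rule then gives $\partial_UU'\in\cV$. Also
\[
\Delta f_l=\sum_{i,k}\mathsf G^{ik}\,\nabla f_i^\top\nabla^2f_l\,\nabla f_k\in\cM_z,\qquad\Delta x_u=0 .
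\]
Thus \eqref{c1} gives $D_U^w\in\fA_z$. The last assertion of (iii) follows from \eqref{c2} and \eqref{local}.

For (iv), put $U^i=\nabla f_i$. Then
\[
L_w'=L_w-\tfrac12\sum_{i,k}\mathsf G^{ik}\bigl(D^w_{U^i}D^w_{U^k}-D^w_{\partial_{U^i}U^k}\bigr).\qedhere
\]
\end{proof}

By (i), the rule $JU(z)=\tilde U(\tilde z)$ for $U\in\cV$ defines a linear isometry $J$. It maps every framed $E$ onto $\tilde E$, and $JA^\top=\tilde A^\top$.

Call a matrix field $B$ \emph{compatible} if $B\cV\subset\cV$. In that case $\tilde B(\tilde z)J=JB(z)$ on the domain of $J$. Sums and products of compatible fields are compatible. So is $\partial_UB$ for $U\in\cV$, since
\begin{equation}\label{c4}
(\partial_UB)U'=\partial_U(BU')-B\,\partial_UU' .
\end{equation}
If $E$ is framed, then $\Pi_E$ and $\Pi_E\omega^w$ are compatible by Lemma \ref{calc}.

Finally, call a pair $(S,\tilde S)$ of linear spaces of vectors \emph{accessible} if there is a family of fields in $\cV$, with values in $S$, whose values at $z$ span $S$ and whose values at $\tilde z$ span $\tilde S$. Define accessible spaces of matrices in the same way, using compatible fields. The algebra generated by accessible spaces of matrices is accessible; we do not adjoin the identity. If $S$ is an accessible space of vectors, then $JS=\tilde S$, and finitely many of the fields form a basis throughout a window. Hence $\Pi_S$ is compatible.

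\subsection{Proofs of the identification theorems}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Step 1. Two spaces of functions.} Define
\[
N^1=\{v:\partial_v\omega\equiv0\},\qquad
N^2=\{v\in N^1:\partial_v\partial_\nu\partial_{\nu'}V\equiv0\text{ for all }\nu,\nu'\in N^1\},
\]
and put $E^i=(N^i)^\perp$. Each of these spaces is the sum of its intersections with the blocks, which we indicate by a subscript $j$. For $\nu,\nu'\in N^1$, the identity $\partial_{\nu'}\omega=0$ gives
\begin{equation}\label{q}
[D^w_{\nu'},[D^w_\nu,L_w]]=q^w_{\nu,\nu'},\qquad\text{where } q_{\nu,\nu'}=\omega\nu\cdot\omega\nu'-\partial_\nu\partial_{\nu'}V .
\end{equation}

Let $\cF^1$ be the smallest vector space of pairs that contains all the functions $u^\top A\omega^wA^\top u'$ and is closed under $f\mapsto\nabla x_u\cdot\nabla f$ and under products of gradients. Define $\cF^2$ in the same way, with the additional generators $q^w_{\nu,\nu'}$ for $\nu=\Pi_{N^1}A^\top u$ and $\nu'=\Pi_{N^1}A^\top u'$.

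Both spaces are invariant under $f\mapsto f^w$. A member of $\cF^i$ has the form $\sum_jf_j(y_j)$, and its gradient takes values in $E^i$. The $j$-th summands, together with the constants, form a space $\cF^i_j$ of functions on $H_j$. It is closed under products of gradients. Since $A_j^\top$ is onto, it is also closed under all derivatives and all translations. It contains the entries of $\omega_j$ and, if $i=2$, all $q_{\nu,\nu'}$ with $\nu,\nu'\in N_j^1$.

We check that $\cF^i_j$ satisfies \eqref{hyp} on $H_j$ with $E=E_j^i$. Let $v\in E^i_j\setminus\{0\}$. If $v\notin N^1$, some entry of $\partial_v\omega_j$ is not identically zero. Otherwise $i=2$, and some $\partial_vq_{\nu,\nu'}=-\partial_v\partial_\nu\partial_{\nu'}V$ is not identically zero. By Lemma \ref{drift}(iv), this function is not affine. Its translates give \eqref{hyp}.

Call $z$ \emph{good} if the gradients of $\cF^i$ at $z$ span $E^i$ for $i=1,2$. The set of good points is open. To see that it is dense, fix $i$ and apply Lemma \ref{span} to one block at a time. Once $z_1,\dots,z_{j-1}$ have been chosen, the functions with $\nabla f_l(z_l)=0$ for all $l<j$ form a subspace of finite codimension. So we can choose $z_j$, in any given open set, such that their gradients $\nabla f_j(z_j)$ span $E_j^i$. The resulting map $f\mapsto\nabla f(z)$ is onto $E^i$. Thus the good points form an intersection of two dense open sets.

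\emph{Step 2. The spaces $E^1$ and $E^2$ are framed.} Since $\mu$ has full support, some good $z$ has a partner. By \eqref{c1}, \eqref{c2} and Lemma \ref{match}, $\cF^1\subset\cM$. Comparing Gram matrices at $z$ and $\tilde z$ gives $\dim E^1\le\dim\tilde E^1$. Exchanging the models gives equality. Hence $E^1$ is framed at every pair of partners of which at least one is good.

At such a pair, $\Pi_{N^1}A^\top u\in\cV$. By Lemma \ref{calc}(iii), \eqref{q} and \eqref{local}, we get $\cF^2\subset\cM_z$. The same comparison of dimensions shows that $E^2$ is framed. We fix such a pair $(z,\tilde z)$ for the rest of the proof.

\emph{Step 3. The block projections.} Consider the following property of a pair of subspaces $E$.
\begin{itemize}
\item[$(*)$] $E=\bigoplus_jE_j$ with $E_j^2\subset E_j\subset H_j$, and $E$ is framed. There is an accessible algebra $\cR$ of block diagonal matrices $R=\Pi_ER\Pi_E$ that contains every $\Pi_{E_j}$.
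\end{itemize}
The space $E^2$ has this property. Indeed, let $\cR$ be generated by the symmetric matrices $\partial_v\nabla^2f(y)$, where $f\in\cF^2$, $v\in E^2$ and $y\in\R^d$. The fields $\partial_U\nabla^2f$ with $U\in\cV$ are compatible, by Lemma \ref{calc} and \eqref{c4}. If $v\in E_j^2$, then \eqref{onto} gives $\partial_v\nabla^2f(y)=\partial_v\nabla^2f^w(z)$ for some $w$. The same holds in the second model, so $\cR$ is accessible.

The generators with $v\in E_j^2$ have their ranges in $E_j^2$, and by \eqref{hyp} they have no common null vector there. A finite sum of their squares is therefore positive definite on $E_j^2$. A polynomial in this sum without constant term equals $\Pi_{E_j^2}$.

\emph{Step 4. Recovering $\nabla V$ and enlarging $E$.} Let $E$ satisfy $(*)$, with a frame $(f_i)$. Put
\[
N=E^\perp,\qquad S=\spn\{R\,\omega(y)\nu:R\in\cR,\ y\in\R^d,\ \nu\in N\},\qquad F=E\cap S^\perp .
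\]
Both $S$ and $F$ are sums of their intersections with the blocks. Since $\Pi_E\in\cR$, we have
\begin{equation}\label{inv1}
\omega(y)F\subset E\qquad\text{for all } y .
\end{equation}
Consider the fields $B\,\Pi_E\omega^w\Pi_NA^\top u$, where $B$ is compatible with values in $\cR$. They belong to $\cV$ and take values in $S$. Their values at $z$ span $S$: replace $R$ by $R\Pi_{E_j}$, and use \eqref{onto} and the fact that $A_j^\top$ is onto. The same holds at $\tilde z$. So $S$ is accessible, and $\Pi_F$ is compatible.

Let $U=\Pi_F\nabla f_i$. For $\nu\in N$ we have $\partial_\nu U=0$ and $U^\top\omega^w\nu=0$. By \eqref{c2}, $D_U^w$ commutes with $D_\nu^w$. Therefore
\begin{equation}\label{dV}
[L_w',D_U^w]=\partial_UV^w .
\end{equation}
By Lemma \ref{calc} and \eqref{local}, $\partial_UV^w\in\cM_z$. It follows that
\begin{equation}\label{gradV}
\Pi_F\nabla V^w\in\cV .
\end{equation}

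Now set $E^+=E+\sum_y\nabla^2V(y)F$, which is again a sum over the blocks. The gradient of $\partial_UV^w$ equals $\nabla^2V^wU$ modulo $E$. Hence the gradients of the functions $f_i$ and $\partial_UV^w$ take values in $E^+$. By \eqref{onto}, they span $E^+$ at $z$ and $\tilde E^+$ at $\tilde z$. So $E^+$ is framed.

Differentiating \eqref{gradV} shows that $\Pi_F\nabla^2V^w$ is compatible. Its transpose has its range in $E^+$, so it too is compatible, by Lemma \ref{calc}(ii). Put $M(y)=\Pi_N\nabla^2V(y)\Pi_F$. Let $\cR^+$ be the algebra generated by $\cR$ and by all $M(y)R$ and $RM(y)^\top$ with $R\in\cR$. It is accessible, again by \eqref{onto}. A finite sum of matrices $M(y)\Pi_{E_j}M(y)^\top$ is positive semidefinite with range $E_j^+\cap N$. Hence $\cR^+$ contains $\Pi_{E_j^+}$, and $E^+$ satisfies $(*)$.

Starting from $E^2$, we repeat this enlargement until the common dimension of $E$ and $\tilde E$ stops growing. For the final $E$ we have, in both models,
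\begin{equation}\label{inv2}
\nabla^2V(y)F\subset E\qquad\text{for all } y .
\end{equation}

\emph{Step 5. Rigid sources lie inside $E$.} Call the block $H_j$ \emph{full} if $E_j=H_j$. A fully nonlinear source has $E_j^2=H_j$, so its block is full.

Suppose that $Y_j$ is reversible and not OU. Then $E_j\supset E_j^2\neq\{0\}$ by Lemma \ref{drift}(iii). Since $\omega_j\equiv0$, we have $F_j=E_j$. By \eqref{inv2}, $E_j$ is invariant under all $\nabla^2V_j(y)$. Lemma \ref{drift}(ii) and irreducibility give $E_j=H_j$. Thus every rigid source has a full block.

\emph{Step 6. The isometry $J$ pairs off the full blocks.} Let $H_j$ be full. Then $H_j\subset F$, and so $JH_j\subset\tilde F$. Accessibility gives $J\cR J^{-1}=\tilde\cR$ on $\tilde E$. Since $H_j$ is invariant under $\cR$, its image is invariant under the projections $\Pi_{\tilde E_k}$. Hence
\[
JH_j=\bigoplus_kG_k,\qquad G_k=JH_j\cap\tilde H_k .
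\]
The fields $\Pi_E\omega^w$ and $\nabla^2V^w\Pi_F$ are compatible. Together with \eqref{inv1}, this gives, for $v\in H_j$ and all $w$,
\begin{equation}\label{inter}
\tilde\omega^w(\tilde z)Jv=J\omega^w(z)v,\qquad\nabla^2\tilde V^w(\tilde z)Jv=J\nabla^2V^w(z)v .
\end{equation}
The right sides lie in $JH_j$. By \eqref{onto}, $G_k$ is therefore invariant under all values of $\tilde\omega_k$ and $\nabla^2\tilde V_k$. By Lemma \ref{drift}(ii), it equals $\{0\}$ or $\tilde H_k$. So $JH_j$ is a sum of full blocks. The same argument applies to $J^{-1}$. Consequently $J$ maps the full blocks of the first model bijectively to those of the second.

Suppose that $JH_j=\tilde H_k$. From $JA^\top=\tilde A^\top$ we get $JA_j^\top=\tilde A_k^\top$. Then \eqref{inter}, \eqref{gradV} and \eqref{onto} give, for all $y\in H_j$,
\[
\tilde\omega_k(\tilde z_k+Jy)=J\omega_j(z_j+y)J^{-1},\qquad\nabla\tilde V_k(\tilde z_k+Jy)=J\nabla V_j(z_j+y).
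\]
By Lemma \ref{drift}(i), $\tilde b_k(\tilde z_k+Jy)=Jb_j(z_j+y)$. Hence $\tilde Z_k$ has the law of $\tilde z_k+J(Z_j-z_j)$. Since $\tilde A_kJ=A_j$, we obtain $\tilde Y_k\simeq Y_j$. Rigidity depends only on the $\simeq$ class, so by Step 5 the bijection restricts to one between the rigid sources.
\end{proof}

The finite-dimensional Laplace transforms of a source are finite and positive. An independent summand that occurs on both sides of a relation $\simeq$ can therefore be canceled.

\begin{proof}[Proof of Theorem \ref{rev}]
Theorem \ref{main} shows that (i) is necessary. Given (i), cancel the non-OU members. The remaining sums are stationary Gaussian processes, with autocovariances of the form $\sum_jC_je^{-\lambda_j|t|}/(2\lambda_j)$. Exponentials with different rates are linearly independent, so the autocovariances agree if and only if (ii) holds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lisrel}]
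Split the four summands of $X$ into components. By Theorem \ref{main}, the list of rigid components is determined.

(i) By [B] and [C], the components of $Y_\xi$ are exactly the members of the list that load on both $X_1$ and $X_2$. This determines the law of $Y_\xi$ and $k_1=\rank C_\xi$. Canceling $Y_\xi$ gives the laws of $\delta$ and of $Y_\zeta+Y_\varepsilon$. The process $Y_\zeta$ is the sum of a sublist. Each of the finitely many sublists leaves at most one possible law for $\varepsilon$.

(ii) Under [D], $\ran\Lambda_2$ is the range of the lower right block of $C_\xi$. The components of $Y_\zeta$ are exactly the members of the list with values in $\{0\}\oplus\ran\Lambda_2$. So all four laws are determined. Under the normalization, the first $k_1$ columns of $C_\xi$ give $\Sigma_{\xi\xi}$, $\Lambda_1$ and $\Psi^{-1}\Gamma$. In the same way $C_\zeta$ gives $\Psi^{-1}\Sigma_{\zeta\zeta}\Psi^{-\top}$ and $\Lambda_2$.

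(iii) We use the argument of Shimizu et al.\ \cite{Shi}. The components of $Y_\zeta$ give the columns of $\Psi^{-1}$, and hence the rows of $\Psi$, up to order and scale. By acyclicity, exactly one order of the rows has no zero on the diagonal. The unit diagonal of $\Psi$ then fixes the scales.
\end{proof}

\subsection{Proofs of the estimation theorems}
A \emph{word} is a noncommutative polynomial in the symbol $L$ and the $p$ coordinates of $x=Ay$. In each model a word $R$ acts as a differential operator, and we put $\varphi(R)=\mu(R1)$.

\begin{lemma}\label{mom}
For every word $R$ and $\gamma\in(0,1/2)$ there is a statistic $\hat\varphi(R)$, not depending on the model, such that
\[
\E|\hat\varphi(R)-\varphi(R)|^2=O(T^{-1+2\gamma})\qquad\text{as } T\to\infty,\ nh_n^2\to0 .
\]
The bound is uniform over bounded sets of loading matrices.
\end{lemma}
\begin{proof}
It suffices to treat $R=g_0Lg_1\cdots Lg_k$, where the $g_i$ are polynomials in $x$. Put $\beta=\gamma/(k+1)$ and take an integer $s\ge1/(2\beta)$. Since $h_n=o(1/T)$, there is a multiple $\tau$ of $h_n$ of exact order $T^{-\beta}$. Choose $c_0,\dots,c_s$ with $\sum_ic_ii^l=\mathbf 1_{\{l=1\}}$ for $0\le l\le s$, and put $L^{(\tau)}=\tau^{-1}\sum_ic_iP_{i\tau}$. By Taylor's formula,
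\[
(L^{(\tau)}-L)\phi=\frac1\tau\sum_ic_i\int_0^{i\tau}\frac{(i\tau-t)^s}{s!}\,P_tL^{s+1}\phi\,\dd t .
\]
Call a family of smooth functions bounded if its derivatives of each order have a common polynomial bound. Bounded families are preserved by $L$, by the $g_i$, and by $P_t$ uniformly in $t\le1$. They are therefore preserved by $\tau^{-s}(L^{(\tau)}-L)$, uniformly in small $\tau$. Telescoping gives
\[
\mu\bigl(g_0L^{(\tau)}g_1\cdots L^{(\tau)}g_k\bigr)=\varphi(R)+O(\tau^s),\qquad\tau^s=O(T^{-1/2}).
\]

The left side is $\tau^{-k}$ times a fixed linear combination of stationary moments $\E\prod_lg_l(X_{t_l})$. The lags $t_l$ are multiples of $h_n$, and they are at most one for large $n$. Estimate each moment by the average of $\prod_lg_l(X_{ih_n+t_l})$ over the available $i$. Subtract the stationary moment from each term of the average. By \eqref{erg} and the Markov property, the product of terms $i$ and $i'$ then has expectation at most $Ke^{-c|i-i'|h_n}$ in absolute value. So each average has mean squared error $O(1/T)$. Finally, $\tau^{-k}=O(T^\gamma)$.
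\end{proof}

Let $\Xi=(\Xi_\alpha)$ be the vector of coefficients of the polynomial
\[
(t,M)\longmapsto\prod_{j=1}^m\bigl(t-\tr(MC_j)\bigr),
\]
where $t\in\R$ and $M$ is a symmetric $p\times p$ matrix. The next lemma gives the moment equations.

\begin{lemma}\label{eq}
There are words $\rho_i$ and $R_{i,\alpha}$, $i\in\mathbb N$, with the following property. In every model of $\mathcal K(m,e_1,e_2)$,
\[
\varphi(\rho_i)\,\Xi_\alpha=\varphi(R_{i,\alpha})\qquad\text{for all } i,\alpha,
\]
and $\varphi(\rho_i)>0$ for at least one $i$.
\end{lemma}
\begin{proof}
\emph{Step 1. Clearing denominators.} Suppose that a word $\rho$ acts as multiplication by a function in every model of the class. For any word $R$ we have, on $\{\rho\ne0\}$,
\[
R\rho^{-1}=\rho^{-1}R+\rho^{-1}[\rho,R]\rho^{-1}.
\]
The operator $[\rho,R]$ has lower order than $R$. By iterating, we see that sums and products of expressions $\rho^{-k}R$ are again of this form, with words that do not depend on the model.

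Suppose that $\rho^{-k}R$ is a function on $\{\rho\neq0\}$ in every model. Then the word $\rho R$ is a function everywhere, and after replacing $\rho$ by $\rho R$ we can also divide by $\rho^{-k}R$. Consequently, any quantity computed from words by finitely many sums, products and divisions by functions has the form $\rho^{-k}R$ with $k\ge1$. Here $\{\rho\neq0\}$ is the set on which no divisor vanishes.

\emph{Step 2. A computation of $\Xi$.} We use the notation of the proof of Theorem \ref{main}, for one model and with $w=0$ throughout. Let $\cF^1_0$ and $\cF_0^2$ be generated like $\cF^1$ and $\cF^2$, but without translates. In every model of the class, $\dim E^1=e_1$, and $E^2$ is the sum of the regular blocks $H_1,\dots,H_m$.

The members of $\cF_0^1$ are words, by \eqref{c1} and \eqref{c2}. Choose $e_1$ of them and take their Gram determinant as a divisor. Where it is nonzero, their gradients form a basis of $E^1$. The formulas in the proof of Lemma \ref{calc}, together with \eqref{q}, then compute every member of $\cF_0^2$.

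Choose $e_2$ members $f_i$ of $\cF_0^2$ and take their Gram determinant as a second divisor. Where it is nonzero, the fields $U^i=\nabla f_i$ form a basis of $E^2$. Formula \eqref{dV} holds with $E=F=E^2$. Thus \eqref{c1}--\eqref{c3}, \eqref{c4} and \eqref{dV} compute the vectors $AU^i$ and the inner products $U^i\cdot U^k$. They also compute the matrices in this basis of $\omega$, $\nabla^2V$ and all their derivatives on $E^2$.

Choose $\ell\in\mathbb N$. Consider the linear equations which say that an endomorphism of $E^2$ is symmetric and commutes with $\omega$, $\nabla^2V$ and their derivatives up to order $\ell$. The solutions always include the $m$-dimensional algebra
\[
\mathcal C=\spn\{\Pi_{H_1},\dots,\Pi_{H_m}\}.
\]
Take a minor of size $e_2^2-m$ of this system as a third divisor. Where it is nonzero, the solution space equals $\mathcal C$, and Cramer's rule computes a basis of $\mathcal C$ and its multiplication table.

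For $B\in\mathcal C$, let $\tr_{\mathcal C}B$ be the trace of multiplication by $B$ on $\mathcal C$. The form $\tr_{\mathcal C}(BB')$ is positive definite. The element $B_M=\sum_j\tr(MC_j)\Pi_{H_j}$ is the unique solution of
\[
\tr_{\mathcal C}(B_MB)=\tr(MABA^\top)\qquad\text{for all } B\in\mathcal C .
\]
Multiplication by $B_M$ on $\mathcal C$ has characteristic polynomial $\prod_j(t-\tr(MC_j))$. This computes $\Xi$.

By Step 1, $\rho^k\Xi_\alpha=R_\alpha$ on $\{\rho\ne0\}$ for some words $\rho$ and $R_\alpha$. Hence $\rho^{2k}\Xi_\alpha=\rho^kR_\alpha$ everywhere, in every model of the class. We may take the members of $\cF_0^1$ and $\cF_0^2$ from fixed countable spanning families of expressions, so there are countably many choices in all. Enumerate them, and let $\rho_i=\rho^{2k}$ and $R_{i,\alpha}=\rho^kR_\alpha$ for the $i$-th choice.

\emph{Step 3. Some choice is nondegenerate.} Fix a model. By [R](a) and (b), the $j$-th summands of $\cF_0^1$ and $\cF^2_0$ satisfy \eqref{hyp} at $y_j^*$. By compactness of the unit sphere, they do so in a neighborhood. As in Step 1 of the proof of Theorem \ref{main}, their gradients span $E^1$ and $E^2$ on a dense open subset of a neighborhood of $y^*=(y_j^*)_j$.

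At $y^*$, consider the algebra generated by $\omega$, $\nabla^2V$ and all their derivatives. By [R](c), each regular block is an irreducible module for it. By [R](a) and (b), for each $j$ some derivative acts nontrivially on $H_j$ and as zero on the other blocks. So these modules are pairwise non-isomorphic, and every invariant subspace of $E^2$ is a sum of blocks. This applies to the eigenspaces of a symmetric commuting endomorphism, which therefore belongs to $\mathcal C$. A finite $\ell$ suffices for this conclusion, and the corresponding minor is nonzero near $y^*$.

Hence, for some choice, there is a point at which no divisor vanishes. Since $\rho_i\ge0$ and $\mu$ has full support, $\varphi(\rho_i)>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}]
Apply Lemma \ref{mom} with $\gamma/2$. Let $\hat\imath$ be the smallest $i\le n$ with $\hat\varphi(\rho_i)>1/\log T$, and put
\[
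\hat\Xi_\alpha=\hat\varphi(R_{\hat\imath,\alpha})/\hat\varphi(\rho_{\hat\imath}).
\]
Undefined statistics are set to zero. Choose $i_0$ with $\varphi(\rho_{i_0})>0$. With probability tending to one, $\hat\imath\le i_0$. On that event,
\[
|\hat\Xi_\alpha-\Xi_\alpha|\le\log T\,\max_{i\le i_0}\bigl|\hat\varphi(R_{i,\alpha})-\Xi_\alpha\hat\varphi(\rho_i)\bigr|=O_P(T^{-1/2+\gamma})
\]
by Lemmas \ref{mom} and \ref{eq}.

Let $(\hat C_j)$ be a measurably chosen tuple of symmetric matrices that minimizes $|\Xi(\hat C_1,\dots,\hat C_m)-\hat\Xi|$. The map $\Xi$ is proper, because the roots of a monic polynomial are bounded in terms of its coefficients. It is injective up to order, by unique factorization of polynomials. Its derivative in a direction $(\dot C_j)$ is
\[
-\sum_j\tr(M\dot C_j)\prod_{i\ne j}\bigl(t-\tr(MC_i)\bigr).
\]
If this vanishes and the $C_j$ are distinct, then substituting $t=\tr(MC_j)$ gives $\dot C_j=0$. Thus the inverse of $\Xi$ is locally Lipschitz up to order, and the rate follows.

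Finally, $\varphi(\rho_{i_0})$ is a polynomial in the loadings. So the same $i_0$ and the same constants work in a neighborhood of the given loadings.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The $C_j$ are distinct. Within one latent process their ranges are linearly independent, and across processes they are distinguished by the criteria in the proof of Theorem \ref{lisrel}.

These criteria can be checked consistently. Assign $\hat C_j$ to $\xi$ if both of its diagonal blocks have norm above $1/\log T$, and let $\hat C_\xi$ be the sum of these matrices. The leading $k_2$ eigenvectors of its lower right block estimate the projection $\Pi$ onto $\{0\}\oplus\ran\Lambda_2$ at the rate of Theorem \ref{rate}. Assign $\hat C_j$ to $\zeta$ if $\|(I-\hat\Pi)\hat C_j\|\le1/\log T$. All assignments are correct with probability tending to one.

Lemma \ref{mom} estimates $u^\top\Sigma u'=\varphi([[L,x_u],x_{u'}])$, and subtraction gives $\Sigma_{\delta\delta}$ and $\Sigma_{\varepsilon\varepsilon}$. The other parameters are locally smooth functions of the labeled $C_j$. In (iii), choose the order of the rows that maximizes the absolute product of the diagonal entries; this choice is consistent.
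\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Take unit vectors $v_1\in H_1$ and $v_2\in H_2$. Let $O_s$ be the rotation by the angle $s$ in their plane, and put $A(s)=AO_s$. For small $s$ the blocks of $A(s)$ have full column rank. Moreover $A(s)A(s)^\top=\Sigma$, and
\[
C_1'(0)=Av_2(Av_1)^\top+Av_1(Av_2)^\top\ne0 .
\]
Under $\mathbb P_s$ we observe $A(O_sZ)$. The process $O_sZ$ starts from $0$ and solves \eqref{sde} with the drift $b_s(y)=O_sb(O_s^\top y)$. All these drifts are Lipschitz, so Girsanov's theorem gives (ii).

Since $|b_s(y)-b(y)|\le K|s|(1+|y|)$, the Kullback--Leibler divergence satisfies
\[
\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_s)\le\tfrac12\,\E\int_0^T|b_s(Z_t)-b(Z_t)|^2\,\dd t\le Ks^2T .
\]
Take $s=c_0T^{-1/2}$ with $c_0\le1$ small. By Pinsker's inequality, the total variation distance between $\mathbb P_0$ and $\mathbb P_s$ is at most $1/2$. On the other hand, $\|C_1(s)-C_1(0)\|\ge2cT^{-1/2}$ for some $c>0$ and all large $T$. The two error probabilities therefore sum to at least $1/2$, which proves (i).
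\end{proof}

\end{document}
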